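\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}

\title{Lock-In Suffices: A Short Proof of the\\
Impossibility Theorem for Recursive Curation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a generative model is retrained on outputs chosen by its Owner and by the
Public, the two sets of preferences compete over many generations. The
impossibility theorem of Falahati, Mohammadi Amiri, Larson, and Golab says that
Bradley--Terry curation of this kind cannot combine full coverage, symmetric
influence, and independence of initialization. The known route to the theorem
first identifies the limiting distribution in each alignment regime. We give a
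direct proof, under a page long, from the AM--GM inequality, a union bound, and a
telescoping sum. It needs no convergence theorem and no division into regimes,
and it applies to every compact metric space and all pool sizes. We also treat
the variant in which coverage is required from only one prescribed initial
distribution.
\end{abstract}

\section{Introduction}

Generative models are increasingly trained on their own outputs, after people
have chosen which outputs to keep. The Bradley--Terry (BT) model
\citep{bradley1952} describes such a choice: among a pool of candidates, each is
kept with probability proportional to the exponential of its reward. In the
\emph{Alignment Game} of \citet{falahati2025}, two curators, the \textbf{Owner}
and the \textbf{Public}, apply this rule in turn. The main result of that paper,
its Theorem~5, says that the loop cannot at once keep the content that each
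curator alone likes best, treat the curators symmetrically, and forget its
initial distribution.

That result comes after three convergence theorems, which describe the limit
under perfect, partial, and disjoint alignment. Once those descriptions are
granted, the impossibility follows quickly, so the work lies in the
descriptions. They are delicate: BT weights change with the current
distribution, and two opposed curators can cancel each other exactly. We
therefore ask: \emph{can the impossibility be proved without finding the limit
of the loop?}

It can. We pick an output that maximizes a suitable weighted sum of the two
rewards. By AM--GM, no rare competitor gains mass against it over a full round.
If the competitors start out rare enough, they disappear, and one curator's
exclusive favorites disappear with them.

This paper contributes (i) a self-contained proof of the impossibility theorem,
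given in full in Appendix~\ref{app:main}; (ii) a version for a prescribed initial
distribution; and (iii) two examples that explain the hypotheses of that version.
The first item does not depend on the other two.

\section{Related Work}

\citet{ferbach2024} introduced the BT weight used below and showed that curation
by one reward concentrates the model on its maximizers. \citet{zhao2025} extend
this analysis to noisy curators. \citet{falahati2025} formulated the two-curator
game and the theorem proved here. Their proofs are deferred to an extended
version that we have not seen, so our comparison is with the development in
their main text. The closest later work is that of
\citet[Propositions 4.5 and A.2]{sarker2026}, who deduce a form of the
impossibility on finite spaces while taking the convergence theorems as a
hypothesis. We share with them the plan of refuting coverage, but we do without
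that hypothesis. \citet{falahati2026} show that diversity can survive when the
rewards are mixed at random instead of applied in sequence. \citet{wei2026}
obtain lock-in from a sufficient initial advantage in a model with evolving
preferences.

Our tools are classical. Looking for a type that no rare mutant can invade is the
idea behind evolutionary stability \citep{maynard1973}. On infinite spaces it
needs care, since even strict equilibria can be unstable \citep{oechssler2001}.
We handle this with a Lyapunov function built in the standard way, by summing
along the linearized dynamics. What we add is the observation that AM--GM always
supplies an uninvadable output for sequential BT curation, and that this is
enough for the theorem.

\section{Problem Definition}

\subsection{Model Components}

We use the setting of \citet{falahati2025}.
\begin{itemize}
\item \textbf{State space:} a nonempty compact metric space $\X$.
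\item \textbf{Curators:} the Owner and the Public, with continuous rewards
$r_O,r_P:\X\to\mathbb R$ and pool sizes $K$ and $M$. Their sets of maximizers
$A_O$ and $A_P$ are nonempty and closed.
\item \textbf{Models:} Borel probability measures $p_0,p_1,\dots$ on $\X$. We call
$p_0$ the \emph{start} and write $p_\infty$ for the weak limit, when there is one.
\end{itemize}

\begin{definition}[\citealp{ferbach2024}]
The BT weight of $x$ for a distribution $p$, pool size $N$, and reward $r$ is
\[
H^p_{N,r}(x)=\mathbb E_{Y_1,\dots,Y_{N-1}\sim p}
\left[\frac{Ne^{r(x)}}{e^{r(x)}+\sum_{j=1}^{N-1}e^{r(Y_j)}}\right],
\]
where the $Y_j$ are independent.
\end{definition}

\noindent Thus $H^p_{N,r}\,p$ is the law of the output kept from a pool of $N$
independent samples of $p$. In one round the Owner curates, and then the Public
curates the result:
\begin{equation}\label{eq:loop}
p_{t+1}=G_{p_t}\,p_t,\qquad\text{where}\quad
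G_p=H^p_{K,r_O}\,H^{\tilde p}_{M,r_P}
\quad\text{and}\quad \tilde p=H^p_{K,r_O}\,p.
\end{equation}

\subsection{Assumptions}

Rewards are fixed and retraining is exact. We take $K\ge2$ and $M\ge1$, which
covers two readings of the original model.
\begin{enumerate}
\item For $M\ge2$, equation \eqref{eq:loop} is the two-stage loop, in which the
Public's selections feed the next round.
\item For $M=1$ the Public's weight is identically $1$, and \eqref{eq:loop}
becomes $p_{t+1}=\tilde p_t$. This is the update as literally written in the
second assumption of \citet{falahati2025}.
\end{enumerate}
Remark~\ref{rem:acc} also allows old data to remain in the training set.

\section{Theoretical Results}

We first state the one fact about the dynamics that we need, and then the
impossibility theorem. All proofs appear in Appendix~\ref{app:proofs}.

\subsection{Arbitrary Alignment: The Lock-In Set}

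\begin{theorem}\label{thm:lock}
For any rewards $r_O,r_P$, there are a closed set $Z\subseteq\X$ on which $r_O$
is constant and a start $p_0$ of full support such that
\[
\sum_{t\ge0}p_t(\X\setminus Z)<\infty .
\]
\end{theorem}

\noindent A model can thus begin by covering all of $\X$ and end among outputs
that the Owner values equally. Either all of those outputs are optimal for the
Owner or none of them is. This dichotomy is what rules out coverage.

\subsection{The Impossibility Result}

\begin{theorem}[{\citealp[Theorem 5]{falahati2025}}]\label{thm:main}
Let $A_O\ne A_P$. The curation mechanism cannot have all three of the following
properties, where starts range over the distributions of full support.
\begin{enumerate}
\item[(1)] Full Coverage:
$\liminf_{t}p_t(A_O\setminus A_P)>0$ and $\liminf_{t}p_t(A_P\setminus A_O)>0$.
\item[(2)] Symmetric Influence: the limit is given by a functional $\Phi$ with
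$p_\infty=\Phi(r_O,r_P,p_0)=\Phi(r_P,r_O,p_0)$.
\item[(3)] Initial Distribution Independence: all starts lead to the same limit
$p_\infty$.
\end{enumerate}
In fact, (1) fails from the start given by Theorem~\ref{thm:lock}.
\end{theorem}

\noindent The proof never uses (2), so it does not matter whether exchanging the
curators also exchanges their pool sizes.

\begin{remark}\label{rem:acc}
Theorem~\ref{thm:main} also holds when data accumulate, that is, when
$p_{t+1}=(1-\lambda_t)p_t+\lambda_tG_{p_t}p_t$ with $\lambda_t\in[0,1]$ and
$\sum_t\lambda_t=\infty$. For $\lambda_t<1$, the last condition says exactly that
the share $\prod_{s<t}(1-\lambda_s)$ of the original data tends to zero.
\end{remark}

\section{Coverage from a Prescribed Start}

Theorem~\ref{thm:main} treats (1)--(3) as properties of the mechanism. The
original statement puts no quantifier on the start in (1), so one might instead
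ask for coverage from a single given $p_0$. We now treat that reading.

\subsection{Fixed Initialization: The Impossibility Persists}

\begin{theorem}\label{thm:fixed}
Fix any start $p_0$.
\begin{enumerate}
\item[(a)] If $M=1$, then coverage fails from $p_0$.
\item[(b)] If $p_0(A_O\cap A_P)>0$, then coverage fails from $p_0$.
\item[(c)] If $A_O\cap A_P=\varnothing$ and $p_0$ has full support, then coverage
from $p_0$ is incompatible with (3).
\end{enumerate}
\end{theorem}

\noindent For the literal update, part (a) gives the impossibility with no
condition on the start. For the two-stage loop, the only starts of full support
left out are those for which $A_O\cap A_P$ is nonempty but has mass zero.
\citet{falahati2025} implicitly exclude them too, since the limit formula in their
Theorem~3 divides by that mass.

\subsection{Boundary Cases: Why the Hypotheses Are Needed}

\begin{proposition}\label{prop:examples}
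Let $K=M=2$.
\begin{enumerate}
\item[(a)] On a two-point space, there are rewards with $A_O\cap A_P=\varnothing$
for which the uniform distribution is a fixed point of \eqref{eq:loop}.
\item[(b)] On $[-1,1]$, there are rewards with $A_O=[-1,0]$ and $A_P=[0,1]$ for
which (2) and (3) hold, and coverage holds from the uniform start.
\end{enumerate}
\end{proposition}

\noindent In the first example coverage holds from the uniform start, so
Theorem~\ref{thm:fixed}(c) needs (3). The same example shows that the conclusion
of Theorem~4 of \citet{falahati2025}, concentration on $A_O$ under disjoint
alignment, does not hold in general for the two-stage loop \eqref{eq:loop}. A
proof for that loop therefore cannot rest on it. The second example shows that
the prescribed-start statement can be false when the shared optima have mass
zero, so that case has to be left out.

\section{Conclusion}

The impossibility theorem for recursive curation follows from a local fact: some
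output cannot be invaded, and a start of full support can lock in on the outputs
tied with it.

\medskip
\noindent\textbf{Implications for AI alignment.}
The output used in the proof maximizes $(1-\frac1K)r_O+(1-\frac1M)r_P$. Along the
trajectory we construct, a curator's influence is thus set by its pool size and
the scale of its reward, and not by its place in the order.

\medskip
\noindent\textbf{Limitations and Future Work.}
We keep the idealizations of fixed rewards and exact retraining. We do not
describe the limit from a general start under disjoint alignment, or show that it
exists. By Theorem~\ref{thm:lock} and Proposition~\ref{prop:examples}(a), even
the support of that limit can vary among starts of full support.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Lock-In and the Impossibility Theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:lock}]
\textbf{AM--GM.}
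Let $z$ maximize $W=(1-\frac1K)r_O+(1-\frac1M)r_P$. Adding constants to the
rewards does not change the loop, so assume $r_O(z)=r_P(z)=0$. By AM--GM,
$e^u+N-1\ge Ne^{u/N}$, with equality only if $u=0$ or $N=1$. Hence
\[
\theta(x):=\frac{Ke^{r_O(x)}}{e^{r_O(x)}+K-1}\cdot
\frac{Me^{r_P(x)}}{e^{r_P(x)}+M-1}\;\le\;e^{W(x)}\;\le\;1 .
\]
Let $Z=\{\theta=1\}$, a closed set containing $z$. By the equality case, $r_O$
vanishes on $Z$, and so does $r_P$ if $M\ge2$.

\smallskip
\noindent\textbf{Union bound.}
View a round as a tournament with $M$ groups of $K$ entrants: the Owner picks one
from each group, and the Public picks one of these $M$. By \eqref{eq:loop},
$G_p(x)/(KM)$ is the probability that an entrant $x$ wins when its $KM-1$ rivals
are drawn independently from $p$. If all rivals lie in $Z$, then $x$ wins with
probability $\theta(x)/(KM)$. Some rival lies outside $Z$ with probability at
most $KM\varepsilon$, where $\varepsilon=p(\X\setminus Z)$. Therefore
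\[
G_p\;\le\;\theta+(KM)^2\varepsilon\;\le\;(1+C\varepsilon)\,\theta,
\qquad C:=\frac{(KM)^2}{\min_\X\theta}\in[4,\infty).
\]

\noindent\textbf{Telescoping.}
Put $\varepsilon_t=p_t(\X\setminus Z)$ and
$V_t=\int_{\X\setminus Z}\frac{dp_t}{1-\theta}$. If $V_t\le\frac1{2C}$, then
\begin{equation}\label{eq:drop}
V_{t+1}\le(1+C\varepsilon_t)\int_{\X\setminus Z}\frac{\theta\,dp_t}{1-\theta}
=(1+C\varepsilon_t)(V_t-\varepsilon_t)\le V_t-\frac{\varepsilon_t}{2}.
\end{equation}
So if $V_0\le\frac1{2C}$, then \eqref{eq:drop} holds for all $t$ by induction, and
$\sum_t\varepsilon_t\le2V_0$. To get such a start with full support, take a dense
sequence $x_1,x_2,\dots$ in $\X$. Give $x_n$ a mass in $(0,2^{-n}]$ small enough
to add at most $2^{-n}/(2C)$ to $V_0$, and put the remaining mass on $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $Z$ and $p_0$ from Theorem~\ref{thm:lock}. As $r_O$ is constant on $Z$,
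either $Z\subseteq A_O$ or $Z\cap A_O=\varnothing$. So one of $A_P\setminus A_O$
and $A_O\setminus A_P$ lies in $\X\setminus Z$, whose mass tends to $0$. Thus (1)
fails.
\end{proof}

\subsection{Accumulated Data and Prescribed Starts}

\begin{proof}[Proof of Remark~\ref{rem:acc}]
Use the same $Z$ and $p_0$. Since $V_t$ is linear in $p_t$, inequality
\eqref{eq:drop} becomes $V_{t+1}\le V_t-\lambda_t\varepsilon_t/2$. Hence
$\sum_t\lambda_t\varepsilon_t<\infty$, so $\liminf_t\varepsilon_t=0$ and (1) fails
as before.
\end{proof}

From here on, $f_t=\prod_{s<t}G_{p_s}$ denotes the density of $p_t$ with respect
to $p_0$.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
(a) and (b). We use the usual comparison with a fittest type; for one curator the
conclusion goes back to \citet{ferbach2024}. Let $S=A_O$ in case (a) and
$S=A_O\cap A_P$ in case (b). If $p_0(A_O)=0$, then $p_t(A_O)=0$ for all $t$ and
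coverage fails. So we may assume $p_0(S)>0$.

Fix $z\in S$, normalize $r_O(z)=0$, and let $m=\min_\X e^{r_O}>0$. For
$a=e^{r_O(x)}\le1$, the ratio $(1+s)/(a+s)$ is nonincreasing in $s\ge0$. Thus for
$s\ge m$,
\[
\frac{a}{a+s}\le\frac{\rho(x)}{1+s},\qquad\text{where }
\rho(x):=\frac{a(1+m)}{a+m}.
\]
Taking $s=\sum_{j<K}e^{r_O(Y_j)}$ and averaging gives
$H^p_{K,r_O}(x)\le\rho(x)H^p_{K,r_O}(z)$. In both cases the Public's weight is
maximal at $z$, so $f_t(x)\le\rho(x)^tf_t(z)$. Also $f_t(z)\le1/p_0(S)$, because
$f_t$ is constant on $S$. Since $\rho<1$ outside $A_O$, dominated convergence
gives
\[
p_t(A_P\setminus A_O)\le\frac1{p_0(S)}\int_{\X\setminus A_O}\rho^t\,dp_0
\longrightarrow0 .
\]

(c). We use the portmanteau inequality: if $p_t\to p_\infty$ weakly and $F$ is
closed, then $\limsup_tp_t(F)\le p_\infty(F)$. Assume (3). Applied to the
trajectory of Theorem~\ref{thm:lock}, the inequality shows that the common limit
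has $p_\infty(Z)=1$. The set $Z$ is contained in $A_O$ or disjoint from it, so it
misses one of the disjoint closed sets $A_O,A_P$. Call that set $F$. Along the
trajectory from the prescribed start, $\limsup_tp_t(F)\le p_\infty(F)=0$, so
coverage fails.
\end{proof}

\subsection{The Two Examples}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
(a). On $\X=\{x,y\}$, let $e^{r_O}$ take the values $(3,1)$ and $e^{r_P}$ the
values $(7,23)$. Then $A_O=\{x\}$ and $A_P=\{y\}$. From the uniform distribution,
the Owner raises the mass of $x$ to
$\frac12\left(\frac12+\frac12\cdot\frac64\right)=\frac58$. The Public returns it to
$\frac58\left(\frac58+\frac38\cdot\frac{14}{30}\right)=\frac12$.

(b). Let $r_O(x)=\min(0,-x)$ and $r_P(x)=\min(0,x)$. Both rewards vanish at $0$.
At any $x$, one of them is $0$ and the other is $-|x|$. For $u\le0$ and
$s\ge1/e$, the derivative of $\log\frac{e^u}{e^u+s}$ in $u$ is
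$\frac{s}{e^u+s}\in[\frac14,1]$. Hence $e^{-|x|}\le G_p(x)/G_p(0)\le e^{-|x|/4}$
for every $p$, and so
\[
e^{-t|x|}\le\frac{f_t(x)}{f_t(0)}\le e^{-t|x|/4}.
\]
For a start of full support and any $\eta>0$, it follows that
\[
p_t(|x|\ge\eta)\le\frac{p_t(|x|\ge\eta)}{p_t(|x|<\eta/8)}
\le\frac{e^{-t\eta/4}}{e^{-t\eta/8}\,p_0(|x|<\eta/8)}\longrightarrow0 .
\]
Thus $p_\infty=\delta_0$. The same bounds hold with the rewards exchanged, which
gives (2) and (3). Finally, take the uniform start. Since
$\int_0^1e^{-tx/4}\,dx\le4\int_0^1e^{-tx}\,dx$, the masses of
$A_O\setminus A_P=[-1,0)$ and $A_P\setminus A_O=(0,1]$ are within a factor of $4$
of each other at every time. They sum to $1$, so each is at least $\frac15$.
\end{proof}

\end{document}
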